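# SHARP BOUNDS ON THE STABILITY OF SOLUTIONS COMPUTED WITH FINITE PRECISION IN NONSMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that a convex $L$-Lipschitz function on $\Re^n$, with a minimizer of norm at most $R$, is to be minimized to accuracy $\Delta$ from linearizations with error $\varepsilon$, where $2\varepsilon\le\Delta\le LR/4$. Two runs on the same function may meet different errors and return different points. We determine how close together a method can guarantee these points to be, when any finite number of evaluations is allowed. Within a factor of 5, the answer is $R\min\{\sqrt n\,\varepsilon/\Delta,\sqrt{\varepsilon/\Delta}\}$. When $\Delta/\varepsilon$ and $n\varepsilon/\Delta$ both tend to infinity, we find the exact constant: the answer is asymptotic to $R\sqrt{\varepsilon/(e\Delta)}$. Quadratic regularization, carried out by a bundle method with a fixed center, has the constant $1/\sqrt2$ in place of $1/\sqrt e$, and so is not optimal. The optimal constant is attained by a method obtained from a duality with reversible Markov chains. That method is finite, but not efficient.

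**Key words.** Nonsmooth optimization, bundle methods, inexact oracle, stability, reproducibility, lower bounds.

**AMS subject classifications.** 90C25, 90C31, 90C60.

## 1 Introduction

This paper concerns the problem

$$\min_x\{f(x)\mid x\in\Re^n\},\tag{1}$$

where $f$ is convex, is $L$-Lipschitz, and has a minimizer in the ball $B=\{x\mid\|x\|\le R\}$. Let $\mathcal F$ denote this class of functions. Information about $f$ comes from an oracle with precision $\varepsilon>0$. Called at a point $x$, it returns an affine function $l$ such that

$$l\le f\ \text{ on }\Re^n,\qquad l(x)\ge f(x)-\varepsilon.\tag{2}$$

The standard example is a Lagrangian dual function,

$$f(x)=\max_\xi\{q(\xi)+\langle x,h(\xi)\rangle\mid\xi\in P\}.\tag{3}$$

Every $\varepsilon$-maximizer in (3) gives an answer satisfying (2). Which one is obtained depends on the inner solver, its starting point and its tie-breaking.

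Solodov [14] proved that a proximal bundle method using (2) passes its stopping test whenever $\varepsilon$ is below an explicit fraction of the tolerance. He read this as a stability result, describing how the approximate solution depends on the size of the perturbation. What it controls is the quality of the solution. The solution itself is often of interest too, for instance when the multipliers in (3) serve as prices. This leads to the following question:

> *Among all methods that solve (1) to accuracy $\Delta$ from the data (2), how small can one make the influence of the errors on the point returned?*

By a *method* we mean a deterministic rule which knows $n,L,R,\varepsilon,\Delta$, calls the oracle at finitely many adaptively chosen points, and returns a point $\hat x$. It is *accurate* if $f(\hat x)\le\min f+\Delta$ for every $f\in\mathcal F$ and all answers satisfying (2). Its *deviation* is the supremum of $\|\hat x-\hat x'\|$ over all $f\in\mathcal F$ and all pairs of runs on $f$. Let $D_n$ be the infimum of the deviations of accurate methods. We assume throughout that

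$$2\varepsilon\le\Delta\le LR/4,\qquad\text{and we write }\ \kappa:=\Delta/\varepsilon.\tag{4}$$

We prove that, in every dimension,

$$\frac15\min\left\{\frac{\sqrt n}{\kappa},\frac1{\sqrt\kappa}\right\}\le\frac{D_n}{R}\le\min\left\{\frac{\sqrt n}{\kappa},\frac1{\sqrt\kappa}\right\}.\tag{5}$$

Thus the best dependence on $\varepsilon$ is linear when $n\le\kappa$ and is a square root when $n\ge\kappa$. Our main result is the exact constant in high dimension:

$$D_n=(1+o(1))\,R\sqrt{\frac{\varepsilon}{e\,\Delta}}\qquad\text{as }\kappa\to\infty\text{ and }n/\kappa\to\infty.\tag{6}$$

The lower bounds hold however many oracle calls are made, and they extend to randomized methods. The upper bound $R/\sqrt\kappa$ comes from a bundle method. The other upper bounds use exponentially many calls, and their purpose is to show that the lower bounds cannot be improved, in order for (5) and in the constant for (6).

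Bundle methods with the oracle (2) and vanishing errors were analyzed by Kiwiel [7]. After [14], he showed that $\varepsilon$-optimality is reached in the limit with a fixed and unknown error [8]. A unified theory is given in [11], and accuracy certificates in [6]. These works do not compare the outputs of different runs.

The closest work is that of Ahn et al. [1], from which we take the notion of deviation; see also [15], where regularization is used to control it. The perturbations there are measured in the norm of the gradient or of the starting point. The lower bounds of [1] are of the right order for a restricted class of iterative methods in high dimension. Condition (2) does not make the error in the subgradient small, and neither the change of regime in (5) nor the constant in (6) appears in those papers. Stability under the replacement of one data sample is a further, different notion; see [4].

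The two orders of magnitude on the right of (5) come from known devices. The first is that minimizers of strongly convex functions are $1/2$-Hölder under uniform perturbations; see [2]. The second is the Steiner point, a selection from convex bodies whose Lipschitz constant has the optimal order $\sqrt n$ [12]. We use a weighted form of Sellke's functional Steiner point [13].

To our knowledge, the lower bound in (5) and both halves of (6) are new. The upper bound in (6) adapts the duality between extension problems and reversible Markov chains due to Ball [3]. It also uses the forward-backward martingale decomposition of [9], in a discrete form like that of [10]. The lower bounds use a cube inequality in the tradition of Enflo [5].

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbb E$ for expectation. For a continuous function $g$ on $B$, we set $[g]:=\frac12(\max_B g-\min_B g)$. This is the uniform distance from $g$ to the constants. Note that every affine minorant of $f\in\mathcal F$ is $L$-Lipschitz.

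## 2 The Methods

The deviation of an ordinary bundle method need not tend to zero with $\varepsilon$. Run the method of [14] from the origin, with tolerance $\Delta$, error bound $\varepsilon\le\Delta/4$ and proximal parameter $2\Delta/R^2$, on

$$f(x)=\frac{2\Delta}{R}\max\left\{0,\ \frac{3R}4-x_1+\frac{|x_2|}2\right\}.$$

The oracle may return either exact linearization with slope $(2\Delta/R)(-1,\pm\frac12)$. The trial point is then $(R,\mp R/2)$. The predicted descent is $5\Delta/4$ and the actual descent is $3\Delta/2$, so the step is accepted. If the oracle returns $l=0$ there, the method stops. The two outputs are at distance $R$.

The simplest remedy is never to move the proximal center. This amounts to quadratic regularization of (1).

**Algorithm 2.1** *Choose $\gamma>0$ and $\eta>\varepsilon$. Let $\varphi_0$ be the answer of the oracle at the origin, and set $k:=0$.*

1. `Trial point.` *Compute the minimizer $z^k$ of $\varphi_k+\frac\gamma2\|\cdot\|^2$.*
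2. `Oracle call.` *Obtain an answer $l_k$ at $z^k$.*
3. `Stopping test.` *If $l_k(z^k)\le\varphi_k(z^k)+\eta-\varepsilon$, return $z^k$.*
4. `Model update.` *Set $\varphi_{k+1}:=\max\{\varphi_k,l_k\}$ and $k:=k+1$, and go to Step 1.*

The second method first builds a model that is accurate on all of $B$, and then selects a point from it. Let $\mathcal G$ be the set of convex $L$-Lipschitz functions on $B$ with minimum value zero.

**Algorithm 2.2** *Choose $\eta>\varepsilon$ and a map $s:\mathcal G\to B$.*

1. `Oracle calls.` *Call the oracle on a finite set that comes within $(\eta-\varepsilon)/(2L)$ of every point of $B$.*
2. `Model.` *Let $\varphi$ be the maximum of the answers, and set $g:=\varphi-\min_B\varphi$ on $B$.*
3. `Selection.` *Return $s(g)$.*

By (2) and Lipschitz continuity, $f-\eta\le\varphi\le f$ on $B$. Hence, if $g$ and $g'$ arise in two runs on the same $f\in\mathcal F$, then

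$$[g-g']\le\eta,\qquad f(s(g))-\min f\le g(s(g))+\eta.\tag{7}$$

Two choices of $s$ are constructed in Propositions 2 and 3.

## 3 Stability Properties

We prove the upper bounds first, beginning with Algorithm 2.1.

**Proposition 1** *Algorithm 2.1 stops after a number of iterations bounded independently of $n$. If $\eta<\Delta$ and $\gamma=4(\Delta-\eta)/R^2$, it is accurate and its deviation is at most*

$$R\sqrt{\frac{\eta}{2(\Delta-\eta)}}.$$

*For any $\gamma$ and $\eta$ that make it accurate, its deviation is at least $R/\sqrt{2\kappa}$.*

**Proof.** Let $m_k$ be the optimal value in Step 1, and set $\zeta:=\eta-\varepsilon$. Since $-\gamma z^k\in\partial\varphi_k(z^k)$, we have $\gamma\|z^k\|\le L$. Suppose the test fails at iteration $k$, and let $v:=\|z^{k+1}-z^k\|$. The inequalities $\varphi_{k+1}\ge\varphi_k$ and $\varphi_{k+1}\ge l_k$ give, respectively,

$$m_{k+1}\ge m_k+\frac\gamma2v^2,\qquad m_{k+1}\ge m_k+\zeta-2Lv.$$

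Hence $m_{k+1}-m_k\ge\min\{\zeta/2,\ \gamma\zeta^2/(32L^2)\}$. As $f(0)-\varepsilon-L^2/(2\gamma)\le m_k\le f(0)$, the first assertion follows.

The output $z=z^k$ satisfies $f(z)\le\varphi_k(z)+\eta$. Therefore

$$f(x)\ge\varphi_k(x)\ge f(z)-\eta-\gamma\langle z,x-z\rangle\qquad\forall\,x\in\Re^n.\tag{8}$$

Taking for $x$ a minimizer in $B$, we obtain

$$f(z)-\min f\le\eta+\gamma\|z\|(R-\|z\|)\le\eta+\gamma R^2/4.$$

If $z'$ is the output of another run, we add (8) at $x=z'$ to the corresponding inequality for $z'$ at $x=z$. This gives $\gamma\|z-z'\|^2\le2\eta$, and the second assertion follows.

For the last assertion, first take $f(x)=c\max\{0,R-x_1\}$ with $c=\min\{L,\gamma R/2\}$, and exact answers. The algorithm returns a point with $x_1=c/\gamma\le R/2$, where $f\ge\min\{LR/2,\gamma R^2/4\}$. By (4), accuracy forces $\gamma\le4\Delta/R^2$.

Now take $f(x)=b|x_1|$ with $b=\sqrt{\gamma\varepsilon/2}\le L$. The answer $l(x)=-bx_1$ satisfies (2) at the origin. It also does so at the resulting trial point, which has $x_1=b/\gamma$, because the error there is $2b^2/\gamma=\varepsilon$. So this point can be returned, and by symmetry so can its negative. Their distance is $\sqrt{2\varepsilon/\gamma}\ge R/\sqrt{2\kappa}$. ■

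The next selection averages the minimizers of randomly tilted copies of $g$.

**Proposition 2** *For every $A>0$ there is a map $s:\mathcal G\to B$ such that*

$$g(s(g))\le A,\qquad\|s(g)-s(g')\|\le\frac{\sqrt n\,R}{2A}\,[g-g']\qquad\forall\,g,g'\in\mathcal G.$$

*For $n=1$, the factor $R/(2A)$ can be replaced by $R/(4A)$.*

**Proof.** Let $G(u):=\max_{x\in B}\{\langle u,x\rangle-g(x)\}$. This function is convex and $R$-Lipschitz, with $G(0)=0$. For almost every $u$ it is differentiable, and the maximum is attained at $\nabla G(u)\in B$. Let $T$ be a positive random variable and, given $T$, let $u$ be uniform in the ball of radius $T$ about the origin. Define

$$s(g):=\mathbb E\,\nabla G(u).$$

Let $\theta$ be uniform on the unit sphere and independent of $T$. By the divergence theorem, $s(g)=\mathbb E\,(n/T)\,G(T\theta)\,\theta$. Up to an additive constant, which does not affect $s$, the functions $G$ associated with $g$ and $g'$ differ by at most $[g-g']$. Also, $\mathbb E|\langle\theta,v\rangle|\le1/\sqrt n$ for each unit vector $v$. Hence

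$$\|s(g)-s(g')\|\le\sqrt n\ \mathbb E(1/T)\,[g-g'].\tag{9}$$

Next let $H(a):=\mathbb E\,G(a\theta)$ for $a\ge0$. This function is convex and $R$-Lipschitz, and $H\ge H(0)=0$ by Jensen's inequality. So its right derivative $H'$ is nondecreasing with values in $[0,R]$, and

$$aH'(a)-H(a)=\int_{(0,a]}b\,dH'(b).$$

We have $g(\nabla G(u))=\langle u,\nabla G(u)\rangle-G(u)$. Using the convexity of $g$ and polar coordinates, we get

$$\begin{aligned}g(s(g))&\le\mathbb E\big(\|u\|H'(\|u\|)-H(\|u\|)\big)\\&=\int_{(0,\infty)}b\,\Pr(\|u\|\ge b)\,dH'(b)\ \le\ R\,\sup_{b>0}\,b\Pr(\|u\|\ge b).\end{aligned}\tag{10}$$

Choose $1/T$ uniform on $(0,R/A]$. Then $b\Pr(\|u\|\ge b)\le b\Pr(T\ge b)\le A/R$, and $\mathbb E(1/T)=R/(2A)$. For $n=1$, choose instead $T=4A/R$, so that the supremum in (10) equals $T/4$. In both cases (9) and (10) give the claim. ■

We now come to the selection that improves on quadratic regularization. By duality, it is enough to make the output move little on average along an arbitrary reversible random walk on the models. For a given walk, we average the minimizers of the models reached after about $K$ steps. Each step can cost $2\eta$ in accuracy, but reversibility reduces the typical cost to $\eta$.

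**Proposition 3** *Let $\mathcal G_0\subset\mathcal G$ be finite, let $\eta>0$, and let $K\ge2$ be an integer. There is a map $s:\mathcal G_0\to B$ such that*

$$g(s(g))\le\eta\big(K+1+2\sqrt{K\ln K}\big)\qquad\forall\,g\in\mathcal G_0,\tag{11}$$

*and, whenever $g,g'\in\mathcal G_0$ and $[g-g']\le\eta$,*

$$\|s(g)-s(g')\|\le\frac{R}{\sqrt{e(K-1)}}+\frac{4R}{K}.\tag{12}$$

**Proof.** Fix a minimizer $y(g)\in B$ of each $g\in\mathcal G_0$. Let $\mathcal S$ be the set of maps $s:\mathcal G_0\to B$ satisfying (11). It is convex and compact, and it contains $y$. Let $\mathcal W$ be the set of symmetric probability distributions on the ordered pairs $(g,g')$ with $[g-g']\le\eta$. Set

$$\Phi(s,w):=\sum_{g,g'}w(g,g')\,\|s(g)-s(g')\|^2.$$

The maximum of $\Phi(s,\cdot)$ over $\mathcal W$ is the square of the largest left-hand side in (12). Moreover, $\Phi$ is convex in $s$ and linear in $w$. By the minimax theorem, it suffices to find, for each $w\in\mathcal W$, some $s\in\mathcal S$ with $\Phi(s,w)^{1/2}$ at most the right-hand side of (12).

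Fix $w$, and let $\pi$ be its marginal. Outside the support of $\pi$ we set $s:=y$. On the support, $Q(g,g'):=w(g,g')/\pi(g)$ is the transition matrix of a reversible Markov chain. Let $g_0,g_1,\dots,g_K$ be this chain, started from $\pi$, and define

$$\bar s:=\tfrac12\big(Q^{K-1}+Q^K\big)y.$$

The map $\bar s$ takes its values in $B$. The operator $Q$ is self-adjoint on $L^2(\pi;\Re^n)$, with spectrum in $[-1,1]$, and $y$ has norm at most $R$ in this space. Therefore

$$\begin{aligned}\Phi(\bar s,w)=2\langle\bar s,(I-Q)\bar s\rangle_{L^2(\pi)}&\le R^2\max_{|\lambda|\le1}\ \frac{1+\lambda}2\,(1-\lambda^2)\,\lambda^{2K-2}\\&\le R^2\max_{0\le\mu\le1}(1-\mu)\mu^{K-1}\ \le\ \frac{R^2}{e(K-1)},\end{aligned}\tag{13}$$

where the last inequality uses $\mu\le e^{-(1-\mu)}$.

We next show that $\bar s$ satisfies (11) outside a set of small measure. For $[g-g']\le\eta$, define

$$a(g,g'):=\frac{\max_B(g-g')+\min_B(g-g')}{2\eta}.$$

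Then $a(g',g)=-a(g,g')$, and $g-g'\le\eta(1+a(g,g'))$ on $B$. The function $g-g'$ is nonpositive at $y(g)$ and nonnegative at $y(g')$, which implies $|a(g,g')|\le1$.

Let $Z:=\sum_{t=0}^{K-1}a(g_t,g_{t+1})$. Since $g_j(y(g_j))=0$ and $1+a\ge0$, telescoping gives

$$g_0(y(g_j))\le\eta(K+Z),\qquad j=K-1,\,K.$$

By the convexity of $g$, it follows that

$$g(\bar s(g))\le\eta(K+\alpha(g)),\qquad\text{where }\ \alpha(g):=\mathbb E(Z\mid g_0=g).\tag{14}$$

Set $b(g):=\sum_{g'}Q(g,g')a(g,g')$, so that $|b|\le1$, and let

$$M:=\sum_{t=0}^{K-1}\big(a(g_t,g_{t+1})-b(g_t)\big),\qquad M^*:=\sum_{t=0}^{K-1}\big(a(g_{t+1},g_t)-b(g_{t+1})\big).$$

The terms of $M$ are martingale differences, each lying conditionally in an interval of length 2. Hoeffding's lemma gives $\mathbb E\,e^{\tau M}\le e^{K\tau^2/2}$ for all real $\tau$. The variable $M^*$ is $M$ evaluated on the reversed path, so it has the same distribution. By the antisymmetry of $a$,

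$$M-M^*=2Z+b(g_K)-b(g_0),$$

and hence $Z-1\le(M-M^*)/2$. Two applications of Jensen's inequality now yield, for $\tau>0$,

$$\mathbb E\,e^{\tau(\alpha(g_0)-1)}\le\mathbb E\,e^{\tau(Z-1)}\le\tfrac12\mathbb E\,e^{\tau M}+\tfrac12\mathbb E\,e^{-\tau M^*}\le e^{K\tau^2/2}.$$

Markov's inequality with $\tau=2\sqrt{(\ln K)/K}$ shows that

$$\pi\big\{g\mid\alpha(g)>1+2\sqrt{K\ln K}\big\}\le K^{-2}.\tag{15}$$

Define $s:=y$ on the set in (15), and $s:=\bar s$ on the rest of the support of $\pi$. By (14), $s\in\mathcal S$. By (15), the norm of $s-\bar s$ in $L^2(\pi;\Re^n)$ is at most $2R/K$. The triangle inequality gives

$$\Phi(s,w)^{1/2}\le\Phi(\bar s,w)^{1/2}+4R/K,$$

and (13) completes the proof. ■

We turn to the lower bounds. Let $C:=\{-1,1\}^m$, with Hamming distance $d$. Given points $y^r\in B$, $r\in C$, and a cost vector $c\in\Re^C$, define

$$f_c(x):=\min_w\Big\{\sum_{r\in C}w_rc_r+L\Big\|x-\sum_{r\in C}w_ry^r\Big\|\ \Big|\ w\ge0,\ \sum_{r\in C}w_r=1\Big\}.\tag{16}$$

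This function is convex and $L$-Lipschitz. Its minimum value is $\min_rc_r$, attained at one of the points $y^r$. Thus $f_c\in\mathcal F$.

**Lemma 4** *Suppose that an accurate method has deviation $D$, and let $\beta>0$. There are points $X(t)\in\Re^n$, $t\in C$, with the following properties.*

1. *If $d(t,t')=1$, then $\|X(t)-X(t')\|\le\lceil\beta/\varepsilon\rceil D$.*
2. *For each $t$ there are a probability vector $w$ on $C$ and a number $v\ge0$ such that*

$$\beta\sum_rw_r\,d(t,r)+Lv\le\Delta,\qquad\langle X(t),y^t\rangle\ge\sum_rw_r\langle y^r,y^t\rangle-Rv.\tag{17}$$

**Proof.** For each $c$, fix an oracle that returns exact linearizations of $f_c$, and let $x(c)$ be the output of the method with this oracle.

Suppose that $\|c-c'\|_\infty\le\varepsilon$, and let $f:=f_{\max\{c,c'\}}$, with the maximum taken componentwise. By (16), both $f_c$ and $f_{c'}$ lie between $f-\varepsilon$ and $f$. So both oracles satisfy (2) for this single function $f$, and $\|x(c)-x(c')\|\le D$. For arbitrary $c$ and $c'$, subdividing the segment between them gives

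$$\|x(c)-x(c')\|\le\big\lceil\|c-c'\|_\infty/\varepsilon\big\rceil D.$$

Set $X(t):=x(c^t)$, where $c^t_r:=\beta\,d(t,r)$. The first property follows. Since $\min f_{c^t}=0$, accuracy gives $f_{c^t}(X(t))\le\Delta$. Take $w$ attaining the minimum in (16), and let $v:=\|X(t)-\sum_rw_ry^r\|$. Then (17) holds. ■

The coordinates of the points $y^t$ will be multiples of the characters $\chi_S(t):=\prod_{i\in S}t_i$, where $S\subset\{1,\dots,m\}$. A map that is correlated with such points must move far along some edge of the cube.

**Lemma 5** *Let $J\subset\{1,\dots,n\}$ have at most $N$ elements, and let $|S_j|\ge\ell$ for $j\in J$. Set $y^t_j:=R\chi_{S_j}(t)/\sqrt N$ for $j\in J$, and $y^t_j:=0$ otherwise. If $\langle X(t),y^t\rangle\ge\rho R^2$ for all $t\in C$, where $\rho>0$, then there are $t,t'$ with $d(t,t')=1$ and*

$$\|X(t)-X(t')\|\ge2\rho R\sqrt{\ell/m}.$$

**Proof.** Expand each coordinate of $X$ as $X_j=\sum_S\hat X_j(S)\chi_S$. Averaging the hypothesis over $t$ and using the Cauchy–Schwarz inequality, we obtain

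$$\rho R^2\le\frac R{\sqrt N}\sum_{j\in J}\hat X_j(S_j)\le R\Big(\sum_{j\in J}\hat X_j(S_j)^2\Big)^{1/2}.$$

By Parseval's identity, the mean of $\|X(t)-X(t')\|^2$ over all edges of the cube equals

$$\frac4m\sum_{j}\sum_S|S|\,\hat X_j(S)^2\ \ge\ \frac{4\ell}m\sum_{j\in J}\hat X_j(S_j)^2\ \ge\ \frac{4\ell}m\rho^2R^2.\qquad■$$

Singletons $S_j$ give the right order of magnitude. For the exact constant we need $\langle y^t,y^r\rangle$ to decay exponentially with $d(t,r)$, which larger random sets achieve.

**Proposition 6** *For every integer $m$ with $1\le m\le n$,*

$$D_n\ge\frac{R\sqrt m}{4\kappa+m}.\tag{18}$$

*Furthermore, if $0<\delta\le1/4$ and $n\ge9\kappa/\delta^5$, then*

$$D_n\ge\frac R{\sqrt\kappa}\,\big(e^{-1/2}-2\delta\big)\sqrt{(1-\delta)\Big(1-\frac1{4\kappa}\Big)}.\tag{19}$$

**Proof.** Let an accurate method have deviation $D$.

For (18), take $J=\{1,\dots,m\}$, $N=m$ and $S_j=\{j\}$. Then $\langle y^t,y^r\rangle=R^2(1-2d(t,r)/m)$. Apply Lemma 4 with $\beta=4\Delta/m$. By (17) and (4),

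$$\frac{\langle X(t),y^t\rangle}{R^2}\ge1-\frac{\Delta-Lv}{2\Delta}-\frac vR\ge\frac12.$$

Lemma 5 with $\ell=1$ gives $\lceil4\kappa/m\rceil D\ge R/\sqrt m$, which implies (18).

For (19), set

$$\lambda:=e^{-1/(2\kappa)},\qquad p:=\frac{1-\lambda}2,\qquad m:=\Big\lceil\frac1{p\delta^3}\Big\rceil,\qquad\ell:=(1-\delta)mp.$$

Since $\kappa\ge2$, we have

$$p\ge\frac1{4\kappa}\Big(1-\frac1{4\kappa}\Big)\ge\frac1{5\kappa},\qquad m\le\frac{6\kappa}{\delta^3}.\tag{20}$$

Draw independent sets $S_1,\dots,S_n$, each containing every $i\le m$ independently with probability $p$. Let $J:=\{j\mid|S_j|\ge\ell\}$ and $N:=n$, and define $y^t$ as in Lemma 5.

By Chebyshev's inequality, $\Pr(j\notin J)\le1/(\delta^2mp)\le\delta$. Also,

$$\mathbb E\,\chi_{S_j}(t)\chi_{S_j}(r)=(1-2p)^{d(t,r)}=\lambda^{d(t,r)}.$$

Thus $\langle y^t,y^r\rangle/R^2$ is the average of $n$ independent variables in $[-1,1]$, each with mean at least $\lambda^{d(t,r)}-\delta$. It depends on $(t,r)$ only through their componentwise product, which takes $2^m$ values. By Hoeffding's inequality, the system

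$$\langle y^t,y^r\rangle\ge R^2\big(\lambda^{d(t,r)}-2\delta\big)\qquad\forall\,t,r\in C\tag{21}$$

fails with probability at most $2^me^{-n\delta^2/2}$. This is less than 1, by (20) and the assumption on $n$. Fix sets $S_j$ for which (21) holds.

Apply Lemma 4 with $\beta=\varepsilon$. We obtain

$$\begin{aligned}\frac{\langle X(t),y^t\rangle}{R^2}&\ge\sum_rw_r\lambda^{d(t,r)}-2\delta-\frac vR\\&\ge\exp\Big(-\frac12+\frac{Lv}{2\Delta}\Big)-2\delta-\frac vR\\&\ge e^{-1/2}\Big(1+\frac{2v}R\Big)-2\delta-\frac vR\ \ge\ e^{-1/2}-2\delta.\end{aligned}$$

Here the first inequality combines (17) and (21), the second combines Jensen's inequality and (17), and the third uses $L\ge4\Delta/R$. Lemma 5 now gives

$$D\ge2\big(e^{-1/2}-2\delta\big)R\sqrt{(1-\delta)p},$$

and (19) follows from (20). ■

It remains to put the bounds together.

**Theorem 7** *Under assumption (4), the following statements hold.*

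1. *The bounds (5) are valid for every $n\ge1$.*
2. *For every $n\ge1$,*

$$\frac{\sqrt n}{4\kappa+n}\le\frac{D_n}R\le\frac{\sqrt n}{2(\kappa-1)},\qquad\text{and moreover}\qquad\frac1{4\kappa+1}\le\frac{D_1}R\le\frac1{4\kappa-4}.$$

3. *If $\kappa\to\infty$ and $n/\kappa\to\infty$, then $\sqrt\kappa\,D_n/R\to e^{-1/2}$, uniformly in the remaining parameters.*

**Proof.** Use Algorithm 2.2 with the selection of Proposition 2 and $A=\Delta-\eta$. By (7), it is accurate, and its deviation is at most $\sqrt n\,R\eta/(2(\Delta-\eta))$, or half of this when $n=1$. Letting $\eta\downarrow\varepsilon$ gives the upper bounds in the second statement. The lower bounds are (18) with $m=n$.

In the same way, Proposition 1 gives $D_n\le R/\sqrt{2(\kappa-1)}$. As $2(\kappa-1)\ge\kappa$, the upper bound in (5) follows. For the lower bound, use (18) with $m=n$ if $n\le\kappa$, and with $m=\lceil\kappa\rceil$ otherwise. In the latter case, note that $\sqrt m/(4\kappa+m)$ increases on $[\kappa,4\kappa]$ and equals $1/(5\sqrt\kappa)$ at $m=\kappa$.

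For the third statement, (19) with arbitrarily small fixed $\delta$ shows that the lower limit is at least $e^{-1/2}$. To bound the upper limit, let $K$ be the largest integer such that

$$K+2+2\sqrt{K\ln K}<\kappa.\tag{22}$$

Then $K\ge2$ for large $\kappa$, and $K/\kappa\to1$.

Let $\omega>0$. By the Arzelà–Ascoli theorem, there is a finite set $\mathcal G_0\subset\mathcal G$ such that every $g\in\mathcal G$ is within uniform distance $\omega$ of some $\hat g\in\mathcal G_0$. Fix one such $\hat g$ for each $g$. Let $s_0$ be the map of Proposition 3 with $\eta+2\omega$ in place of $\eta$, and run Algorithm 2.2 with $s(g):=s_0(\hat g)$. By (7) and (11),

$$f(s(g))-\min f\le(\eta+2\omega)\big(K+2+2\sqrt{K\ln K}\big).$$

By (22), this is at most $\Delta$ when $\eta-\varepsilon$ and $\omega$ are small enough. For two runs on the same function, (7) gives $[\hat g-\hat g']\le\eta+2\omega$. Hence (12) applies, and in every dimension

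$$D_n\le\frac R{\sqrt{e(K-1)}}+\frac{4R}K=(1+o(1))\frac R{\sqrt{e\kappa}}.\qquad■$$

The lower bounds apply more widely than stated. Consider a randomized method whose expected optimality gap is at most $\Delta$, and measure deviation by the expected distance between two outputs, even with the same random seed in both runs. Lemma 4 remains valid with $x(c)$ taken to be the expected output, by Jensen's inequality. So (18) and (19) still hold.

The hard functions are also Lagrangian duals. By the minimax theorem, $f_c$ has the form (3) with

$$P=\{(\xi,\tau)\mid\|\xi\|\le L,\ 0\le\tau\le\varepsilon\},\qquad q(\xi,\tau)=\min_r\{c_r-\langle\xi,y^r\rangle\}-\tau,\qquad h(\xi,\tau)=\xi,$$

and every answer used in Lemma 4 comes from an $\varepsilon$-maximizer in such a problem.

Two questions remain open. For $2\le n\ll\kappa$, Theorem 7 determines $D_n$ only within a factor of about 2. We also do not know whether an efficient method can attain the constant $1/\sqrt e$. Algorithm 2.1 misses it by the factor $\sqrt{e/2}\approx1.17$.

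Finally, the theorem can be read as a rule for choosing the precision. For termination, [14] shows that a fixed fraction of the tolerance is enough. Suppose that all runs must in addition end within a distance $r$ of each other, and set

$$\varepsilon_*:=\Delta\,\max\left\{\frac{r^2}{R^2},\ \frac{r}{R\sqrt n}\right\}.$$

Under (4), some accurate method meets this requirement if $\varepsilon<\varepsilon_*$, and none does if $\varepsilon>25\,\varepsilon_*$. In the regime of (6), the threshold is $\varepsilon=(e+o(1))\,\Delta\,r^2/R^2$.
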